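# Covariance kernel estimation in the supremum norm under heavy tails: optimal rates and the finite-variance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Holzmann (2024) found the minimax rate in the supremum norm for the covariance kernel of $n$ curves recorded with noise at $p$ common design points. Their upper bound needs sub-Gaussian errors, Hölder continuous paths and a bandwidth tuned to the smoothness $\gamma$ of the kernel. We attain the same rate when the errors merely have bounded variances, the paths may jump, and $\gamma$ is unknown. Their linear estimator can lose a power of $n$ in this setting. We also determine the minimax rate, with no logarithmic gap, for processes with $q\in(2,4]$ moments and errors with tail index $r\in(1,2)$. It contains a new, bivariate term $(np^2)^{-\gamma/(r'\gamma+2)}$, where $r'=r/(r-1)$. Hence two moments of the errors are the threshold for the univariate rate. The lower bound uses error laws that vary between curves, as the model permits. If they do not vary and the process is Gaussian, no moments of the errors are needed.

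*Keywords.* Adaptive estimation, covariance kernel, functional data, heavy tails, minimax rates, supremum norm

## 1 Introduction

Principal components, correlation surfaces and confidence bands for functional data are all computed from an estimate of the covariance kernel. Automatic recording devices typically measure all curves on a common grid and occasionally produce very large errors. It is therefore natural to ask how the attainable uniform accuracy depends on the tails of the data.

For random design, uniform rates under moment conditions are given by Li and Hsing (2010), Zhang and Wang (2016) and Zhou et al. (2022). The last of these reaches $(\log n/n)^{1/2}$ for dense data with more than six moments. Shao and Yao (2023) handle heavy tails by estimating a robustified version of the covariance.

For synchronous design, the closest work is Berger and Holzmann (2024), abbreviated BH. For kernels that are $\gamma$-Hölder smooth on the upper triangle, they establish the minimax rate
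$$b_{n,p}=\max\Big(p^{-\gamma},\ \Big(\frac{\log(np)}{np}\Big)^{\frac{\gamma}{2\gamma+1}},\ n^{-1/2}\Big).$$
This is also the rate for a univariate mean function (Berger et al., 2023). Holzmann and Wilk (2026) transfer it to principal components, with the same estimator and class of processes. BH point out that their gains over earlier bounds are paid for with sub-Gaussian errors and Hölder continuous paths.

We show that neither assumption is necessary. A single estimator attains $b_{n,p}$ over a range of $\gamma$, for errors with bounded variances and a class of processes that includes jump processes. We also find the exact order of the minimax risk for heavier tails. When the error variance is infinite, a regime appears in which the rate does reflect the two arguments of the kernel.

Several ingredients are borrowed. Smoothing only above the diagonal goes back to Mohammadi and Panaretos (2024) and BH. Estimating each link of a chain by a median of means is the principle of Bartl and Mendelson (2025). Adaptation by thresholding follows Donoho et al. (1995). Differencing and truncation are standard in robust covariance estimation (Ke et al., 2019). The two new steps concern infinite variance: an average over pairs of truncation levels with a fixed product, and a matching construction that conceals a covariance in errors of many magnitudes.

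Section 2 describes the model and the estimator, and Section 3 gives the upper and lower bounds. Section 4 treats errors without moments, Section 5 concludes, and Section 6 contains the proofs.

We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable, $\|\cdot\|_\infty$ for the supremum norm of a function, and $|\cdot|_1,|\cdot|_2$ for vector norms. Constants in $\lesssim$ and $\simeq$ depend only on the fixed parameters of the classes, the design assumption and the estimator.

## 2 The model, the classes and a multiscale estimator

We observe
$$Y_{ij}=\mu(x_j)+Z_i(x_j)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p,$$
at fixed points $0\le x_1<\dots<x_p\le1$. The function $\mu$ is arbitrary. The $Z_i$ are independent copies of a centered process $Z$ with covariance kernel $\Gamma$. The errors are centered, mutually independent and independent of the processes. As in BH, their laws may depend on both $i$ and $j$.

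Let $T=\{(x,y):0\le x\le y\le1\}$ and let $k$ be the largest integer smaller than $\gamma$. The Hölder class $\mathcal H_T(\gamma,L)$ consists of the functions on $T$ with
$$\max_{|s|\le k}\|D^sf\|_\infty+\max_{|s|=k}\ \sup_{v\ne w}\frac{|D^sf(v)-D^sf(w)|}{\|v-w\|_\infty^{\gamma-k}}\le L .$$
Fix $q\in(2,4]$, $\beta\in(0,1]$ and $C_Z>0$. Let $\mathcal Z(\gamma,L)$ be the class of centered processes with $\Gamma_{|T}\in\mathcal H_T(\gamma,L)$ and
$$\|Z(x)\|_q\le C_Z,\qquad \|Z(x)-Z(y)\|_q\le C_Z|x-y|^\beta,\qquad x,y\in[0,1].\tag{1}$$

**Example 1.** BH require $|Z(x)-Z(y)|\le M|x-y|^{\beta}$ almost surely, with a bound on $\mathbb E[M^4+Z(0)^4]$. This implies (1) with $q=4$.

Condition (1) does not require continuous paths. Smoothness of the kernel gives
$$\|Z(x)-Z(y)\|_2^2\le 2L|x-y|^{\min(\gamma,1)}.\tag{2}$$
By interpolation, (1) therefore holds for some $\beta>0$ whenever $\sup_x\|Z(x)\|_{\bar q}<\infty$ for some $\bar q>q$. An example is the compensated Poisson process, whose kernel is linear on $T$. For Gaussian processes, (1) holds with $\beta=\min(\gamma,1)/2$.

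For $r\in(1,2]$ and $\sigma>0$, let $\mathcal E(r,\sigma)$ be the class of error arrays with
$$\mathbb E\min\big(\epsilon_{ij}^2,\ t|\epsilon_{ij}|\big)\le\sigma^rt^{2-r}\qquad\text{for all }t>0\text{ and all }i,j.\tag{3}$$
For $r=2$ this says $\mathbb E\epsilon_{ij}^2\le\sigma^2$. For $r<2$ it is equivalent, up to the value of $\sigma$, to $\mathbb P(|\epsilon_{ij}|>t)\le(\sigma/t)^r$. It thus covers $r$-stable and Student $t_r$ errors. It also follows from $\mathbb E|\epsilon_{ij}|^r\le\sigma^r$. Throughout, $r'=r/(r-1)$.

**Assumption 1 (Design).** For some $C_D\ge1$, every closed subinterval of $[0,1]$ of length $C_D/p$ contains a design point.

This is implied by the conditions (W1) and (W2) of BH on their weights.

We now construct the estimator for a smoothness range $[\gamma_0,\gamma_1]\subset(0,\infty)$. If $r>q/2$, we replace $r$ by $q/2$ in the construction. Put $D=\lceil\gamma_1\rceil$, $h_l=2^{-l}$ and $m_l=ph_l$. We use the levels $l=0,\dots,l^*$, where $l^*$ is the largest integer with
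$$h_{l^*}\ge\max\big(8DC_D/p,\ n^{-1/(2\gamma_0)}\big).$$

*Weights.* Let $\pi_l(x)$ be $x$ rounded down to a multiple of $2^{-Dl}$, and set
$$I_l(x)=(1-h_l)\pi_l(x)+h_l[0,\tfrac14],\qquad J_l(y)=(1-h_l)\pi_l(y)+h_l[\tfrac34,1].$$
Let $K$ be the integer part of $m_l/(8DC_D)$. Divide $I_l(x)$ into $2DK$ equal closed cells and take the leftmost design point in every second cell. This gives points $u_1<\dots<u_{DK}$.

For $\nu=1,\dots,K$, form the Lagrange interpolation weights for the nodes $u_\nu,u_{\nu+K},\dots,u_{\nu+(D-1)K}$ and the evaluation point $\pi_l(x)$. Let $a_l(x)\in\mathbb R^p$ be the average of these $K$ weight vectors. Define $b_l(y)$ in the same way from $J_l(y)$ and $\pi_l(y)$.

The *links* of $(x,y)\in T$ are the pair $(a_0(x),b_0(y))$ at level $0$ and the two pairs
$$\big(a_{l-1}(x),\ b_l(y)-b_{l-1}(y)\big),\qquad\big(b_l(y),\ a_l(x)-a_{l-1}(x)\big)$$
at each level $l\ge1$.

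*Truncation.* The differences $X_{ij}=(Y_{2i,j}-Y_{2i-1,j})/\sqrt2$, $i\le n/2$, are free of $\mu$. Let $\psi_u(z)=u\sin(z/u)$ and
$$\tau_l=(nm_l^2)^{1/(2r)},\qquad\rho_{l,s}=2^{\kappa(l+s)},\qquad\kappa=\tfrac18(r-1)(2-r)\min(\beta,\gamma_0).$$
For a link $(a,b)$ of level $l$ define
$$W_i(a,b)=\frac1{l+1}\sum_{s=0}^l\Big(\sum_ja_j\,\psi_{\tau_l\rho_{l,s}}(X_{ij})\Big)\Big(\sum_kb_k\,\psi_{\tau_l/\rho_{l,s}}(X_{ik})\Big).\tag{4}$$

*Medians and thresholding.* At level $l$, form $2l+5$ disjoint blocks of indices $i\le n/2$, of common size $N_l\simeq n/(l+1)$. In each block, average the sum of $W_i(a,b)$ over the level-$l$ links of $(x,y)$. Let $V_l(x,y)$ be the median of these averages. Put
$$t_l=\frac{n^{-(1-2/q)}}{(l+1)^2}+\Big(\frac{l+1}{nm_l}\Big)^{1/2}+(nm_l^2)^{-1/r'}$$
and $\mathcal S_\lambda(v)=\operatorname{sign}(v)(|v|-\lambda)_+$. For a constant $C_*>0$, the estimator is
$$\hat\Gamma(x,y)=\hat\Gamma(y,x)=\sum_{l=0}^{l^*}\mathcal S_{C_*t_l}\big(V_l(x,y)\big),\qquad(x,y)\in T.\tag{5}$$

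## 3 Optimal rates of convergence under heavy tails

Define
$$a_{n,p}=\max\Big(p^{-\gamma},\ \Big(\frac{\log(np)}{np}\Big)^{\frac\gamma{2\gamma+1}},\ n^{-(1-2/q)},\ (np^2)^{-\frac{\gamma}{r'\gamma+2}}\Big).$$
The last term is a weighted geometric mean:
$$(np^2)^{-\frac\gamma{r'\gamma+2}}=(n^{-1/r'})^{\vartheta}\,(p^{-\gamma})^{1-\vartheta},\qquad\vartheta=\frac{r'\gamma}{r'\gamma+2}.\tag{6}$$
In particular, $a_{n,p}=b_{n,p}$ when $q=4$ and $r=2$.

### 3.1 Upper bounds

**Theorem 1.** *Let Assumption 1 hold. Let $C_*$ be a sufficiently large constant, depending only on $\gamma_0,\gamma_1,q,\beta,C_Z,r,\sigma,C_D$. Then for every $\gamma\in[\gamma_0,\gamma_1]$, every $L>0$ and all sufficiently large $n$ and $p$, the estimator (5) satisfies*
$$\sup_\mu\ \sup_{Z\in\mathcal Z(\gamma,L)}\ \sup_{\epsilon\in\mathcal E(r,\sigma)}\mathbb E\|\hat\Gamma-\Gamma\|_\infty\lesssim a_{n,p}.$$
*For $q=4$ and errors with bounded variances, the risk is thus $O(b_{n,p})$, without knowledge of $\gamma$ or $L$.*

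**Remark 1 (Regimes).** Let $q=4$ and $r<2$. The new term dominates both $p^{-\gamma}$ and $n^{-1/2}$ exactly when
$$n^{1/(r'\gamma)}\le p\le n^{1/(2\gamma)+(r'-2)/4}.$$
The passage from sparse to dense design, which spans only logarithmic factors in $p$ under finite variance, now spans a power of $n$. For $\gamma=2$ and $r=3/2$, the rate is $(np^2)^{-1/4}$ for $n^{1/6}\le p\le n^{1/2}$.

**Remark 2 (Proof technique).** The truncation biases of two errors enter (4) through their product, which is controlled by the product of the two truncation levels. We use the remaining freedom twice. First, the lower level is assigned to the factor whose weights sum to zero, which makes the interaction of process and errors negligible for $r<2$. Second, the error products for different $s$ are only weakly correlated. Averaging over $s$ therefore divides their variance by order $l+1$, which cancels the logarithmic cost of the supremum.

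### 3.2 Lower bounds

**Theorem 2.** *Let $\beta\le\min(\gamma,1)/2$. For arbitrary designs with $p$ points and $\mu=0$,*
$$\liminf_{n,p\to\infty}\ \inf_{\hat G}\ \sup_{Z\in\mathcal Z(\gamma,L)}\ \sup_{\epsilon\in\mathcal E(r,\sigma)}a_{n,p}^{-1}\,\mathbb E\|\hat G-\Gamma\|_\infty>0,$$
*where $\hat G$ ranges over all estimators. The term $(np^2)^{-\gamma/(r'\gamma+2)}$ is a lower bound even if $Z$ is known to be Gaussian.*

**Remark 3 (Two moments are necessary).** For $r<\tilde r<2$, the class defined by $\mathbb E|\epsilon_{ij}|^r\le\sigma^r$ contains $\mathcal E(\tilde r,\tilde\sigma)$ for small $\tilde\sigma$. By (6), its minimax risk exceeds $b_{n,p}$ by a power of $n$ when $p\simeq n^{1/(2\gamma)}$. So no moment condition of order below two suffices for the rate of BH.

A sharper analysis of the estimator of BH could not give Theorem 1. That estimator is
$$\hat\Gamma^{\rm lin}_h(x,y)=\sum_{j<k}w_{jk}(x,y;h)\,z_{jk},$$
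where $(z_{jk})$ is the empirical covariance matrix. Under their assumptions, for each admissible bandwidth $h$ the weights sum to one, are bounded in modulus by $C_1(ph)^{-2}$, and vanish unless $|x_j-x|,|x_k-y|\le h$. Moreover, at most $C_3ph$ design points lie within $h$ of any point.

**Proposition 3.** *Assume these properties, and let $q=4$, $r=2$ and $\beta\le\min(\gamma,1)/2$. Then*
$$\inf_h\ \sup_{Z\in\mathcal Z(\gamma,L)}\ \sup_{\epsilon\in\mathcal E(2,\sigma)}\mathbb E\|\hat\Gamma_h^{\rm lin}-\Gamma\|_\infty\gtrsim(np^2)^{-\gamma/(2\gamma+4)}.$$

For $p\simeq n^{1/(2\gamma)}$ this bound is $n^{-(\gamma+1)/(2\gamma+4)}$, whereas $b_{n,p}\lesssim(\log n/n)^{1/2}$.

## 4 An extension to errors without moments

For Gaussian processes, the new regime disappears if the error laws are shared by all curves.

**Theorem 4.** *Let Assumption 1 hold, and let $t,c_0,L>0$ be given. Suppose that $Z$ is Gaussian with $\Gamma_{|T}\in\mathcal H_T(\gamma,L)$ for an unknown $\gamma\in[\gamma_0,\gamma_1]$. In place of centering and (3), assume that the law of $\epsilon_{ij}$ does not depend on $i$ and that $|\mathbb Ee^{\mathrm it\epsilon_{1j}}|\ge c_0$ for all $j$. Then there is an estimator with $\mathbb E\|\hat\Gamma-\Gamma\|_\infty\lesssim b_{n,p}$, uniformly over these distributions.*

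This covers Cauchy errors. The proof uses logarithms of empirical characteristic functions, as Belomestny et al. (2019) do for covariance matrices. The unknown error laws cancel because the coordinates are independent, a principle also exploited by Gassiat et al. (2022).

## 5 Conclusions and discussion

The univariate rate for the covariance kernel persists down to errors with finite variance, provided that a nonlinear estimator is used. Below this threshold, products of errors create a bivariate regime.

Some questions remain. The estimator adapts to $\gamma$ and $L$, but uses the parameters in (1) and (3). For $r<2$ with error laws shared by all curves and non-Gaussian $Z$, Theorem 1 gives an upper bound that we do not claim to be sharp. The same holds, as regards logarithmic factors, when (3) is replaced by a bound on the $r$-th moment. A limit theorem for (5) would also be of interest.

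## 6 Proofs

### 6.1 Proof of Theorem 1

Condition (3) gives $\mathbb E|\epsilon_{ij}|\le2\sigma$. Treating $t\ge\sigma$ and $t<\sigma$ separately, we get $\mathcal E(r,\sigma)\subset\mathcal E(\tilde r,2\sigma)$ for $1<\tilde r<r$. By (6), replacing $r>q/2$ by $q/2$ does not increase $a_{n,p}$. We may therefore assume $q\ge2r$.

Write $\Gamma[a,b]=\sum_{j,k}a_jb_k\Gamma(x_j,x_k)$, $\Gamma_l(x,y)=\Gamma[a_l(x),b_l(y)]$ and $\Gamma_{-1}=0$. By symmetry of $\Gamma$, the sum of $\Gamma[a,b]$ over the level-$l$ links of $(x,y)$ equals
$$\theta_l(x,y):=\Gamma_l(x,y)-\Gamma_{l-1}(x,y).$$

**Lemma 1 (Links).** *Let $l\le l^*$.*

*(i) In each link $(a,b)$ of level $l$, the supports of $a$ and $b$ are disjoint, and each corresponds to a set of design points of diameter at most $8h_l$. Further, $|a|_1+|b|_1\lesssim1$ and $|a|_2^2+|b|_2^2\lesssim1/m_l$. If $l\ge1$, then $\sum_kb_k=0$.*

*(ii) On $T$ we have $|\Gamma_l-\Gamma|\lesssim h_l^\gamma$, and hence $|\theta_l|\lesssim h_l^\gamma$.*

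*Proof.* (i) The cells have length at least $C_D/p$, so the construction is possible. The nodes of one interpolation are at least $h_l/(8D)$ apart and lie within $h_l$ of the evaluation point. Their weights are thus bounded by $(8D)^{D-1}$. So $a_l$ and $b_l$ have at most $DK$ nonzero entries, each of size $O(1/K)$, and $K\simeq m_l$.

Both vectors reproduce polynomials of degree less than $D$ at the evaluation point. In particular, their entries sum to one. Their supports lie within $2h_l$ of $x$ and $y$, respectively.

For $x\le y$, the interval $I_l(x)$ lies strictly to the left of $J_l(y)$. So does $I_{l-1}(x)$, because
$$\max I_{l-1}(x)=(1-2h_l)\pi_{l-1}(x)+h_l/2<(1-h_l)\pi_l(y)+3h_l/4.$$
These facts give (i).

(ii) All pairs $(x_j,x_k)$ used in $\Gamma_l$ lie in the convex set $T$. The product weights reproduce the Taylor polynomial of $\Gamma$ at $(\pi_l(x),\pi_l(y))$, and the remainder is $O(h_l^\gamma)$. Rounding changes $\Gamma$ by at most $2Lh_l^{D\min(\gamma,1)}\le2Lh_l^\gamma$. ∎

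**Lemma 2 (Block averages).** *For each link $(a,b)$ and each block $\mathcal B$ of level $l\le l^*$,*
$$\mathbb E\Big|\frac1{N_l}\sum_{i\in\mathcal B}W_i(a,b)-\Gamma[a,b]\Big|\lesssim t_l,$$
*with a constant that does not depend on $\gamma$ or $L$.*

*Proof.* Drop the indices $i$ and $l$, and write $X_j=Z_j+\epsilon_j$ for the differenced data. The differenced process is symmetric in law and has kernel $\Gamma$. Conditions (1) and (3) are preserved, up to constants, under differences. Put
$$e=\tau^{2-2r}=(nm^2)^{-1/r'},\qquad v=\tau^{2-r}/m=\sqrt n\,e.$$
We have $m\ge1$, $\tau\ge n^{1/4}$ and $h\ge n^{-1/(2\gamma_0)}$. By the choice of $\kappa$, each $\rho=\rho_{s}$ therefore satisfies
$$\rho\ge h^{-\kappa},\qquad\rho^2\le\min\big(h^{-\beta},\ \tau^{2-r},\ \tau^{r-1}\big).\tag{7}$$
Write $u=\tau\rho$ and $w=\tau/\rho$, so that $u\ge w\ge1$.

*Bias.* The addition formula for the sine gives
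$$\mathbb E[\psi_u(X_j)\mid Z]=c_j(u)\psi_u(Z_j)+d_j(u)\cos(Z_j/u),\tag{8}$$
where $c_j(u)=\mathbb E\cos(\epsilon_j/u)$ and $d_j(u)=u\,\mathbb E\sin(\epsilon_j/u)$. Both $|1-\cos z|$ and $|z-\sin z|$ are at most $2\min(z^2,|z|)$. Since $\epsilon_j$ is centered, (3) yields
$$|1-c_j(u)|\lesssim u^{-r},\qquad|d_j(u)|\lesssim u^{1-r}.\tag{9}$$
The same holds with $w$ in place of $u$.

For $j\ne k$ the variables $X_j,X_k$ are independent given $Z$. In the product of the two conditional means, the mixed sine–cosine terms have expectation zero by symmetry of $Z$. Hence
$$\big|\mathbb E[\psi_u(X_j)\psi_w(X_k)]-\mathbb E[\psi_u(Z_j)\psi_w(Z_k)]\big|\lesssim w^{-r}+(uw)^{1-r}\le2e,$$
where $w^{-r}\le\rho^2\tau^{-r}\le e$ by (7).

Next let $R_u(z)=z-\psi_u(z)$. Then $R_u(0)=0$ and $|R_u'(z)|\le2|z/u|^{q-2}$. With $q'=q/(q-1)$, Hölder's inequality and (1) give
$$\|R_u(Z_j)\|_{q'}\lesssim u^{2-q},\qquad\|R_w(Z_j)-R_w(Z_k)\|_{q'}\lesssim w^{2-q}|x_j-x_k|^\beta.$$
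Apply functions to $Z=(Z_j)$ coordinatewise. By Lemma 1(i),
$$\|b^\top Z\|_q+\|b^\top\psi_w(Z)\|_q\lesssim h^\beta,\qquad\|b^\top R_w(Z)\|_{q'}\lesssim h^\beta w^{2-q}.$$
For $l=0$ these bounds need no cancellation, since $h=1$. Now
$$(a^\top Z)(b^\top Z)-(a^\top\psi_u(Z))(b^\top\psi_w(Z))=(a^\top R_u(Z))(b^\top Z)+(a^\top\psi_u(Z))(b^\top R_w(Z)).$$
The $L_1$ norm of the right side is $\lesssim h^\beta w^{2-q}\le h^\beta\rho^2\tau^{2-q}\le e$, by (7) and $q\ge2r$. Altogether,
$$|\mathbb EW(a,b)-\Gamma[a,b]|\lesssim e.\tag{10}$$

*Fluctuations.* Write the two factors in the $s$-th summand of (4) as $\bar A_s+\tilde A_s$ and $\bar B_s+\tilde B_s$, where bars denote conditional means given $Z$. By (8), (9) and $|\psi_u|\le u$,
$$\|\bar A_s\|_q\lesssim1,\qquad\|\bar B_s\|_q\lesssim h^\beta+w^{1-r}\lesssim\rho_s^{r/2-1}h^\alpha,$$
where $\alpha=(r-1)\min(\beta,\gamma_0)/4$. The last step follows from (7), which gives $\rho^{1-r/2}h^\beta\le h^{\beta/2}$ and
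$$\rho^{1-r/2}w^{1-r}=\rho^{r/2}\tau^{1-r}\le\tau^{(1-r)/2}\le h^{(r-1)\gamma_0/4}.$$

Let $\Delta$ be the difference of two independent copies of $\epsilon_j$. For all $z$ and $0<u_1\le u_2$,
$$\big|\operatorname{Cov}\big(\psi_{u_1}(z+\epsilon_j),\psi_{u_2}(z+\epsilon_j)\big)\big|\le\tfrac12\mathbb E\big[|\Delta|\min(|\Delta|,2u_1)\big]\lesssim u_1^{2-r}.$$
Consequently,
$$|\mathbb E[\tilde A_s\tilde A_{s'}\mid Z]|\lesssim v\min(\rho_s,\rho_{s'})^{2-r},\qquad|\mathbb E[\tilde B_s\tilde B_{s'}\mid Z]|\lesssim v\max(\rho_s,\rho_{s'})^{r-2}.$$
Given $Z$, the families $(\tilde A_s)$ and $(\tilde B_s)$ are independent. We obtain
$$\|\bar A_s\bar B_s\|_{q/2}\lesssim h^\alpha,\qquad\|\tilde A_s\bar B_s\|_2\lesssim\sqrt v\,h^\alpha,\qquad\|\bar A_s\tilde B_s\|_2\lesssim\sqrt v\,h^{\kappa(1-r/2)},$$
$$\Big\|\frac1{l+1}\sum_s\tilde A_s\tilde B_s\Big\|_2^2\lesssim\frac{v^2}{(l+1)^2}\sum_{s,s'}2^{-\kappa(2-r)|s-s'|}.\tag{11}$$

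We now average over the block. For independent centered variables and $1\le\varrho\le2$, von Bahr and Esseen (1965) show $\mathbb E|\sum U_i|^\varrho\le2\sum\mathbb E|U_i|^\varrho$. With $\varrho=q/2$, the centered $\bar A\bar B$ terms contribute
$$\lesssim N_l^{-(1-2/q)}h^\alpha\lesssim(l+1)^{-2}n^{-(1-2/q)}.$$
The other three terms are centered, so averaging multiplies their $L_2$ bounds by $N_l^{-1/2}$.

If $r=2$, then $v=1/m\le1$, and they contribute $\lesssim((l+1)/(nm))^{1/2}$. If $r<2$, then (11) is $\lesssim v^2/(l+1)$. Using $\sqrt v\le1+v$, they contribute, for some $\alpha'>0$,
$$\lesssim\Big(\frac{l+1}n\Big)^{1/2}h^{\alpha'}(1+v)+\frac v{\sqrt n}\lesssim\frac{n^{-1/2}}{(l+1)^2}+e.$$
Together with (10), this proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 2, each average entering $V_l(x,y)$ differs from $\theta_l(x,y)$ by at most $C_0t_l$ in $L_1$, for a constant $C_0$. If the median deviates by more than $zC_0t_l$, then so do at least $l+3$ of the $2l+5$ independent averages. By Markov's inequality, this has probability at most $(4/z)^{l+3}$.

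Both $V_l$ and $\theta_l$ depend on $(x,y)$ only through $(\pi_l(x),\pi_l(y))$, which takes at most $4^{Dl+1}$ values. For $C_*\ge4^{D+2}C_0$ we get
$$\mathbb E\big(\|V_l-\theta_l\|_\infty-C_*t_l\big)_+\le C_0t_l\,4^{Dl+1}\int_{4^{D+2}}^\infty(4/z)^{l+3}\,dz\le C_0\,4^{-l}t_l.$$

If $|v-\theta|\le\lambda$, then $\mathcal S_\lambda(v)$ lies between $0$ and $\theta$ and within $2\lambda$ of $\theta$. As $\mathcal S_\lambda$ is 1-Lipschitz, for all $v$ we have
$$|\mathcal S_\lambda(v)-\theta|\le\min(|\theta|,2\lambda)+(|v-\theta|-\lambda)_+.$$
Lemma 1(ii) now gives
$$\mathbb E\|\hat\Gamma-\Gamma\|_\infty\lesssim h_{l^*}^\gamma+\sum_{l\le l^*}4^{-l}t_l+\sum_{l\le l^*}\min(h_l^\gamma,t_l).$$
The first term is $\lesssim p^{-\gamma}+n^{-1/2}$. The second is $\lesssim t_0\le3a_{n,p}$, since $t_l\le2^lt_0$. The third is bounded by a constant multiple of
$$n^{-(1-2/q)}+\sum_l\min\Big(h_l^\gamma,\Big(\frac{\log(np)}{nph_l}\Big)^{1/2}\Big)+\sum_l\min\big(h_l^\gamma,(np^2h_l^2)^{-1/r'}\big).$$
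The summands decay geometrically on both sides of the point where the two arguments of the minimum agree. The sums are therefore bounded by constant multiples of the second and fourth terms of $a_{n,p}$. ∎

### 6.2 Proof of Theorem 2

Theorem 2 of BH states that the minimax risk is $\gtrsim b_{n,p}$, as $n,p\to\infty$, for i.i.d. $\mathcal N(0,\sigma^2)$ errors and centered Gaussian processes with $\Gamma_{|T}\in\mathcal H_T(\gamma,L')$. These errors belong to $\mathcal E(r,\sigma)$. By (2), these processes belong to $\mathcal Z(\gamma,L)$ for small $L'$. This gives the first two terms of $a_{n,p}$.

For the third term, compare $Z\equiv0$ with a process that is constant in $x$ and equals $\pm C_Z(2n)^{1/q}$ with probability $1/(4n)$ each, and $0$ otherwise. Its kernel is the constant $C_Z^2(2n)^{2/q-1}$, which is at most $L$ for large $n$. The two laws of the sample are within total variation distance $1/2$, and the bound follows.

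By (6), the fourth term needs a proof only for $r<2$. Below, $c\in(0,1)$ is a small constant on which the constants in $\lesssim$ do not depend.

**Step 1: the processes.** Set
$$M=\lceil(np^2)^{1/(r'\gamma+2)}\rceil,\qquad h=\frac1{4M},\qquad m=2ph,\qquad\delta=ch^\gamma.$$
Then $h^\gamma$ has the order of the fourth term, and
$$nm^2\delta^{r'}\le c^{r'}.\tag{12}$$
Divide $[0,1)$ into $4M$ intervals of length $h$. At least $2M$ of them contain at most $m$ design points. Arrange $2M$ such intervals in pairs $(I_\nu,J_\nu)$, $\nu=1,\dots,M$.

For an interval $I$, let $g_I$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported in the interior of $I$, and equals one at the midpoint. For $\omega\in\{0,1\}^M$ put
$$Z=\sum_{\nu=1}^M\big(G_\nu g_{I_\nu}+G'_\nu g_{J_\nu}\big).$$
Here $(G_\nu,G'_\nu)$ are independent centered Gaussian pairs with variances $2\delta$ and covariance $-\omega_\nu\delta$.

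The Hölder norm of the kernel is $\lesssim\delta h^{-\gamma}=c$. Also $\|Z(x)\|_q\lesssim\sqrt c$ and
$$\|Z(x)-Z(y)\|_q\lesssim\sqrt\delta\min(1,|x-y|/h)\le\sqrt c\,|x-y|^\beta.$$
So $Z\in\mathcal Z(\gamma,L)$ for small $c$. At the midpoints of $I_\nu$ and $J_\nu$, the kernel equals $-\omega_\nu\delta$.

**Step 2: a family of error laws.** Let $K=\lceil\log_2n\rceil$ and $d=(r+2)/(r-1)$. For a constant $B>0$ and $s=1,\dots,K$ put
$$A_s=2\sqrt\delta\;2^{(K+1)/2-s},\qquad\lambda_s(w)=BA_s^{r'}(1+|w|)^d,\qquad\chi_s(w)=\frac{A_sw}{\lambda_s(w)}.$$
Let $\phi$ be the standard normal density. Given $\xi\in\mathbb R^K$, let $\Pi_1,\dots,\Pi_K$ be independent Poisson processes on $\mathbb R$ with the integrable intensities $\lambda_s(w)\phi(w-\xi_s)$. The variable $\zeta_s=\sum_{w\in\Pi_s}\chi_s(w)$ has mean $A_s\xi_s$, so
$$E(\xi)=\sum_{s=1}^K(\zeta_s-A_s\xi_s)$$
is centered.

We claim that $E(\xi)$ satisfies (3) for *every* $\xi$ if $B=B(r,\sigma)$ is large. Since $r'(r-1)=r$,
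$$\lambda_s(w)|\chi_s(w)|^r\le B^{1-r}(1+|w|)^{-2}.$$
Moreover, $|\chi_s(w)|$ grows geometrically in $s$, with ratio $2^{r'-1}\ge2$. Using $\phi\le1$, the Lévy measure $\Lambda$ of $E(\xi)$ therefore satisfies
$$\Lambda(|z|>t)\le B^{1-r}\int(1+|w|)^{-2}\sum_{s:\,|\chi_s(w)|>t}|\chi_s(w)|^{-r}\,dw\le4B^{1-r}t^{-r}.$$
Split $E(\xi)=E_1+E_2$ into the compensated sums of the jumps of modulus at most $t$ and greater than $t$. Because $1<r<2$,
$$\mathbb EE_1^2=\int_{|z|\le t}z^2\,d\Lambda\le C_rB^{1-r}t^{2-r},\qquad\mathbb E|E_2|\le2\int_{|z|>t}|z|\,d\Lambda\le C_rB^{1-r}t^{1-r}.$$
The claim follows from $\min(E(\xi)^2,t|E(\xi)|)\le4E_1^2+2t|E_2|$.

**Step 3: a prior on the error laws.** Define a $K\times K$ matrix by
$$C_{st}=\begin{cases}1/4,&s+t=K+1,\\-1/8,&s+t=K,\\0,&\text{otherwise.}\end{cases}$$
Its operator norm is at most $3/8$. The products $A_sA_tC_{st}$ equal $\delta$ and $-\delta$ on the two antidiagonals. Hence
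$$\sum_tA_sA_tC_{st}=\delta\,\mathbf 1\{s=K\},\qquad\sum_sA_sA_tC_{st}=\delta\,\mathbf 1\{t=K\}.\tag{13}$$

Draw $\omega$ uniformly. Given $\omega$, draw a centered Gaussian vector $(\xi,\eta)\in\mathbb R^{2K}$ for each curve and each $\nu$, independently of one another and of the processes. Both $\xi$ and $\eta$ have identity covariance, and their cross-covariance is $\omega_\nu C$.

On this curve, the error at $x_j\in I_\nu$ is $g_{I_\nu}(x_j)$ times a copy of $E(\xi)$. The error at $x_k\in J_\nu$ is $g_{J_\nu}(x_k)$ times a copy of $E(\eta)$. All copies are conditionally independent, and all remaining errors are zero.

For each fixed value of $\omega$ and of all vectors $(\xi,\eta)$, this is an admissible model with errors in $\mathcal E(r,\sigma)$. It therefore suffices to bound the Bayes risk from below.

**Step 4: one curve and one pair.** Fix a pair $(I,J)$. In the laws of $(G,G')$ and $(\xi,\eta)$, replace $\omega_\nu$ by $\theta\in[0,1]$. Let $P_\theta$ be the resulting law of the observations of one curve in $I\cup J$. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we show that
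$$H^2(P_0,P_1)\lesssim c^{r'}\frac{\log n}n+n^{-3/2}.\tag{14}$$

Put $S=G-\sum_sA_s\xi_s$ and $S'=G'-\sum_tA_t\eta_t$. The observations are
$$g_I(x_j)\Big(S+\sum_s\zeta_{j,s}\Big),\quad x_j\in I,\qquad g_J(x_k)\Big(S'+\sum_t\zeta_{k,t}\Big),\quad x_k\in J.$$
By (13), $\operatorname{Cov}(S,S')=-\theta\delta+\theta\delta=0$. Also by (13), $\operatorname{Cov}(S,\eta_t)=\operatorname{Cov}(\xi_s,S')=0$ for $s,t<K$.

Let $\varphi_\theta$ be the density of the nondegenerate Gaussian vector $(S,S',(\xi_s)_{s<K},(\eta_t)_{t<K})$. By the preceding identities, it depends on $\theta$ only through $\operatorname{Cov}(\xi_s,\eta_t)=\theta C_{st}$. The derivative of a Gaussian density with respect to an off-diagonal covariance equals its mixed derivative in the two corresponding variables (Plackett, 1954). Thus
$$\partial_\theta\varphi_\theta=\sum_{s,t<K}C_{st}\,\partial_{\xi_s}\partial_{\eta_t}\varphi_\theta.\tag{15}$$

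Let $Q_\theta$ be the joint law of $S$, $S'$ and the Poisson processes $\Pi_{j,s}$, $\Pi_{k,t}$ with $s,t<K$. Let $m_I\le m$ be the number of design points in $I$, and put $F_s(z)=\int\lambda_s(w)\phi(w-z)\,dw$. Given $\xi_s$, the density of $(\Pi_{j,s})_{x_j\in I}$ relative to its law at $\xi_s=0$ is
$$\mathcal L_s=\exp\Big(\sum_j\sum_{w\in\Pi_{j,s}}\big(w\xi_s-\xi_s^2/2\big)-m_I\big(F_s(\xi_s)-F_s(0)\big)\Big).$$
The score $U_s=\partial_{\xi_s}\log\mathcal L_s$ is the compensated Poisson sum of $w-\xi_s$. Given $\xi_s$, it is centered with variance
$$m_I\int(w-\xi_s)^2\lambda_s(w)\phi(w-\xi_s)\,dw\lesssim mA_s^{r'}(1+|\xi_s|)^d.$$
Define $\mathcal L'_t$ and $U'_t$ in the same way for $J$. Then $Q_\theta$ has the positive density
$$f_\theta=\int\varphi_\theta\prod_{s<K}\mathcal L_s\prod_{t<K}\mathcal L'_t\;d\xi\,d\eta.$$

For a fixed point configuration, each likelihood is bounded in its parameter, and its derivative grows at most polynomially. We may therefore differentiate under the integral, insert (15) and integrate by parts. This gives
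$$\frac{\partial_\theta f_\theta}{f_\theta}=\mathbb E_\theta\Big[\sum_{s,t<K}C_{st}U_sU'_t\ \Big|\ S,S',(\Pi_{j,s})_{s<K},(\Pi_{k,t})_{t<K}\Big].$$
Given $(\xi,\eta)$, all the scores are independent and centered, so the products $U_sU'_t$ are orthogonal. Fewer than $2K$ coefficients are nonzero, and $A_sA_t\le8\delta$ for each of them. By Jensen's inequality and (12),
$$\int\frac{(\partial_\theta f_\theta)^2}{f_\theta}\le\sum_{s,t<K}C_{st}^2\,\mathbb E_\theta[U_s^2U_t'^2]\lesssim Km^2\delta^{r'}\le c^{r'}\frac Kn.$$
Since $\sqrt{f_1}-\sqrt{f_0}=\int_0^1\partial_\theta f_\theta/(2\sqrt{f_\theta})\,d\theta$, the Cauchy–Schwarz inequality gives $H^2(Q_0,Q_1)\lesssim c^{r'}K/n$.

It remains to account for the index $K$. By (12) and $r'>2$, the probability that some Poisson process with this index is nonempty is
$$\lesssim mA_K^{r'}\lesssim m\delta^{r'/2}2^{-Kr'/2}\le n^{-3/2}.$$
So $P_\theta$ is within total variation distance $O(n^{-3/2})$ of the image of $Q_\theta$ under a map that does not depend on $\theta$. Such a map does not increase $H$, and $H^2$ is at most twice the total variation distance. The triangle inequality yields (14).

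**Step 5: conclusion.** Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12\big(\int\sqrt{dP\,dQ}\big)^2$ (Tsybakov, 2009, Lemma 2.3). By (14), the Bayes error for $\omega_\nu$ based on all $n$ curves is, for large $n$, at least
$$\tfrac14\big(1-H^2(P_0,P_1)/2\big)^{2n}\ge\tfrac18\,n^{-C'c^{r'}},$$
where $C'$ depends only on $r$ and $\sigma$. Since $M\ge n^{1/(r'\gamma+2)}$, this exceeds $1/M$ for small $c$ and large $n$.

Under the prior, the bits $\omega_\nu$ together with their data in $I_\nu\cup J_\nu$ are independent across $\nu$. Hence no rule recovers all of $\omega$ with probability greater than $(1-1/M)^M\le1/2$. An estimator with $\|\hat G-\Gamma\|_\infty<\delta/2$ does recover $\omega$. The Bayes risk is therefore at least $\delta/4$. ∎

### 6.3 Proof of Proposition 3

Fix $h$. For a small constant $\eta>0$, choose an interval $I$ of length $\eta h$ containing at most $2\eta ph$ design points. Take zero errors and $Z=Gg_I$ with $G\sim\mathcal N(0,c(\eta h)^\gamma)$. As in Step 1 above, $Z\in\mathcal Z(\gamma,L)$ for small $c$. At the midpoint $x$ of $I$,
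$$|\mathbb E\hat\Gamma_h^{\rm lin}(x,x)|\le4C_1\eta^2\,\Gamma(x,x)\le\Gamma(x,x)/2.$$
So the maximal risk is $\gtrsim h^\gamma$.

Call a pair $j<k$ *good* if $\|w_{jk}\|_\infty\ge(2C_3^2)^{-1}(ph)^{-2}$. At any point of $T$, the other pairs carry total absolute weight at most $1/2$. At least $(ph)^2/(2C_1)$ good pairs therefore lie within distance $h$ of that point. Using $\gtrsim h^{-2}$ points at mutual distance greater than $2h$, we find $\gtrsim p^2$ good pairs.

Now take $Z=0$ and $\epsilon_{ij}=\sigma uB_{ij}R_{ij}$ with $u^2=p\sqrt n$. Here the $B_{ij}$ are Bernoulli$(u^{-2})$ and the $R_{ij}$ are symmetric signs, all independent. For $j<k$, orthogonality of products of signs gives
$$\mathbb E\big[\hat\Gamma_h^{\rm lin}R_{ij}R_{ik}\mid B\big]=\sigma^2u^2n^{-1}B_{ij}B_{ik}\,w_{jk}.$$
Let $N$ count the triples $(i,j,k)$ with $(j,k)$ good and $B_{ij}B_{ik}=1$. On $\{N\ge1\}$, the last display implies
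$$\mathbb E\big[\|\hat\Gamma_h^{\rm lin}\|_\infty\mid B\big]\gtrsim(\sqrt n\,ph^2)^{-1}.$$
We have $\mathbb EN\simeq1$ and $\operatorname{Var}N\lesssim\mathbb EN+np^3u^{-6}\lesssim1$. Hence $\mathbb P(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2\gtrsim1$.

The maximal risk is thus $\gtrsim\max\big(h^\gamma,(\sqrt n\,ph^2)^{-1}\big)\ge(\sqrt n\,p)^{-\gamma/(\gamma+2)}$. ∎

### 6.4 Proof of Theorem 4

For $j\ne k$ put $T^\pm_{i,jk}=\cos(\sqrt2\,t(X_{ij}\pm X_{ik}))$, and let $c_j=|\mathbb Ee^{\mathrm it\epsilon_{1j}}|^2$. The differenced errors are symmetric. With $Z$ denoting the differenced process,
$$\mathbb E[T^\pm_{i,jk}\mid Z]=c_jc_k\cos\big(\sqrt2\,t(Z_j\pm Z_k)\big).$$
Consequently,
$$u^\pm_{jk}:=\mathbb ET^\pm_{i,jk}=c_jc_k\,e^{-t^2\operatorname{Var}(Z_j\pm Z_k)}\ge c_0^4e^{-4t^2L}=:u_0,$$
and $\log u^-_{jk}-\log u^+_{jk}=4t^2\Gamma(x_j,x_k)$.

Use the estimator (5) with $q=4$ and $r=2$, but replace the block average of $W_i(a,b)$ by
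$$\frac1{4t^2}\sum_{j,k}a_jb_k\Big(\log\max(\bar T^-_{jk},u_0/2)-\log\max(\bar T^+_{jk},u_0/2)\Big),$$
where bars denote block averages. It suffices to verify the bound of Lemma 2, with a constant that may now depend on $L$, $t$ and $c_0$.

For $u\in[u_0,1]$ and $|z|\le1$ we have
$$\big|\log\max(z,u_0/2)-\log u-(z/u-1)\big|\lesssim(z-u)^2.$$
Up to a remainder of $L_1$ norm $O(1/N_l)$, the estimation error is therefore a fixed linear combination of the block averages of the centered variables
$$\Xi_i^\pm=\sum_{j,k}a_jb_k\big(T^\pm_{i,jk}/u^\pm_{jk}-1\big).$$
Their conditional means given $Z$ are $\sum_{j,k}a_jb_k(\Phi^\pm(x_j,x_k)-1)$, where
$$\Phi^\pm(x,y)=\cos\big(\sqrt2\,t(Z(x)\pm Z(y))\big)\,e^{t^2\operatorname{Var}(Z(x)\pm Z(y))}.$$
By (2), $\Phi^\pm$ is bounded and Hölder continuous of order $\alpha=\min(\gamma_0,1)/2$ as a map into $L_2$. By Lemma 1(i), the conditional means have $L_2$ norm $\lesssim h_l^\alpha$.

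Changing the $j$-th error changes $\Xi_i^\pm$ by $\lesssim|a_j|+|b_j|$. By the Efron–Stein inequality, the conditional variance is at most the sum of the squares of these bounds, which is $\lesssim1/m_l$. The $L_1$ error of a block is hence
$$\lesssim N_l^{-1/2}\big(h_l^\alpha+m_l^{-1/2}\big)+N_l^{-1}\lesssim t_l,$$
where we used $l\lesssim\log n$. The proof of Theorem 1 now applies without change. ∎
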